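\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}

\DeclareMathOperator{\val}{Val}
\DeclareMathOperator{\poly}{poly}
\newcommand{\eps}{\varepsilon}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}

\allowdisplaybreaks

\title{\bf On the Complexity of Almost Proportional House Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An assignment of houses to $n$ agents is proportional if every agent values her house at least as much as the average assigned house.
Deciding whether one exists is known to be NP-hard.
We show that for utilities in $[0,1]$, the largest violation of proportionality can be minimized to within an additive error $\eps$ in time $n^{O(\eps^{-2}\log(1/\eps))}$ times a polynomial in the input size.
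Under the Exponential Time Hypothesis, this exponent is optimal up to a constant factor.
We also prove that it is NP-hard to give every agent an inverse polynomial fraction of her share even when a proportional assignment exists, and that envy-freeness admits no additive approximation scheme unless P $=$ NP.
\end{abstract}

\section{Introduction}

In \emph{house allocation}, each of $n$ agents must be given a different house from a pool of $m\ge n$ houses \citep{HyllandZe79}.
When $m>n$, the choice of which houses to leave empty affects what the agents compare themselves to.
\citet{GanSuVo19} showed that one can nevertheless decide in polynomial time whether there is an \emph{envy-free} assignment, in which every agent likes her house at least as much as the best assigned house.
\citet{KamiyamaMaSu21} considered the weaker requirement of \emph{proportionality}, in which the best assigned house is replaced by the average one, and proved that the existence problem becomes NP-complete.
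They also showed that maximizing the number of proportional agents is NP-hard, even for binary utilities.

The first of these reductions is finely balanced: it works by forcing certain agents to receive exactly their proportional shares.
This leads us to ask whether the hardness survives a small error.
If a proportional assignment exists, can we efficiently find one that is almost proportional?
Later research on fair house allocation has concentrated on envy, including objectives that count envious or envied agents \citep{MadathilMiSe24,HosseiniRoSe25}, tradeoffs with efficiency \citep{HosseiniKuRo24}, and subsidies \citep{ChooLiSu24,DaiLiWu26}.
We are not aware of any earlier work on approximate proportionality in this model.

In this paper, we answer the question for both additive and multiplicative errors.
For utilities in $[0,1]$, we give a deterministic algorithm that minimizes the largest violation of proportionality to within an additive error $\eps$.
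It runs in time $n^{O(\eps^{-2}\log(1/\eps))}$ times a polynomial in the input size, for any number of houses.
The same algorithm can make as many agents proportional up to $\eps$ as can be made exactly proportional.
We then prove that under the Exponential Time Hypothesis (ETH), the exponent $\eps^{-2}\log(1/\eps)$ is optimal up to a constant factor, so that even the logarithm is necessary.
For multiplicative errors the answer is negative: for every constant $c>0$, it is NP-hard to give all agents an $n^{-c}$ fraction of their shares, even if a proportional assignment exists.
The same construction shows that for every constant $\delta\in(0,1)$, it is NP-hard to tell whether the largest envy can be made at most $\delta$ or must take the worst possible value $1$.
Allowing a small additive error therefore reverses the contrast found by Kamiyama et al.: proportionality becomes the tractable notion, and envy-freeness the intractable one.

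Our algorithm rests on a dichotomy.
If $m$ is at least about $n/\eps$, an almost envy-free assignment always exists.
Otherwise, every assignment uses a constant fraction of the houses, and this leaves only polynomially many essentially different possibilities for the agents' shares.
The closest precedent that we know for the second case is the randomized approximation scheme of \citet{DaskalakisPa09} for bimatrix games having an equilibrium with small probabilities, whose running time has the same form.
We credit the other tools where they are used.

\section{Preliminaries}
\label{sec:prelim}

We write $[k]:=\{1,\dots,k\}$.
An instance consists of a set $A$ of $n\ge2$ agents, a set $H$ of $m\ge n$ houses, and rational utilities $u_a(h)\in[0,1]$ for $a\in A$ and $h\in H$.
Arbitrary nonnegative utilities can be scaled into this range, in which case an agent's additive error is measured relative to her favorite house.
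The length of the input is denoted by $|\cI|$.

An \emph{assignment} is an injection $\phi\colon A\to H$.
The \emph{share} of agent $a$ in a set $T$ of $n$ houses is $s_a(T):=\frac1n\sum_{h\in T}u_a(h)$, and we let $s_a(\phi):=s_a(\phi(A))$.
For $d\ge0$, we use the following notions.
\begin{itemize}
\item Agent $a$ is \emph{$d$-proportional} in $\phi$ if $u_a(\phi(a))\ge s_a(\phi)-d$.
The number of such agents is denoted by $\val_d(\phi)$, and $\phi$ is \emph{$d$-proportional} if $\val_d(\phi)=n$.
The least $d\ge0$ for which this holds is the \emph{deficit} of $\phi$.
\item The assignment $\phi$ is \emph{$d$-envy-free} if $u_a(\phi(a))\ge u_a(\phi(a'))-d$ for all $a,a'\in A$.
The least $d\ge0$ for which this holds is the \emph{envy} of $\phi$.
\end{itemize}
Taking $d=0$ gives proportionality and envy-freeness.
Since an average is at most a maximum, every $d$-envy-free assignment is $d$-proportional.

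A \emph{fractional assignment} is a vector $x\in[0,1]^{A\times H}$ such that $\sum_h x_{a,h}=1$ for every agent $a$ and the \emph{load} $x_h:=\sum_a x_{a,h}$ of every house $h$ is at most $1$.
We identify assignments with integral fractional assignments.
We also write $s_a(x):=\frac1n\sum_h u_a(h)x_h$, and $x(F):=\sum_{(a,h)\in F}x_{a,h}$ for $F\subseteq A\times H$.

\section{Additive Proportionality}
\label{sec:additive}

This section contains our two main results, the approximation scheme (Theorem~\ref{thm:scheme}) and the matching lower bound (Theorem~\ref{thm:eth}).

\begin{theorem}
\label{thm:scheme}
There is a deterministic algorithm that, given an instance with utilities in $[0,1]$ and rational numbers $d\ge0$ and $\eps\in(0,1/2]$, computes an assignment $\phi$ such that
\[
\val_{d+\eps}(\phi)\ge\max_\psi\val_d(\psi)
\]
in time $n^{O(\eps^{-2}\log(1/\eps))}\cdot\poly(|\cI|)$.
\end{theorem}

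Running this algorithm with error $\eps/2$ for every multiple $d$ of $\eps/2$ in $[0,2]$, and keeping the output with the smallest deficit, yields the following.

\begin{corollary}
\label{cor:deficit}
For utilities in $[0,1]$, an assignment whose deficit exceeds the minimum by at most $\eps$ can be computed in time $n^{O(\eps^{-2}\log(1/\eps))}\cdot\poly(|\cI|)$.
In particular, if a proportional assignment exists, then an $\eps$-proportional one can be found in this time.
\end{corollary}

We need three lemmas.
In each of them, $L\ge2$ is an integer and $\eta:=1/L$.

\begin{lemma}[Many houses]
\label{lem:many}
If $m>L(n-1)$, then an $\eta$-envy-free assignment exists and can be computed in polynomial time.
\end{lemma}

\begin{lemma}[Few houses]
\label{lem:few}
Suppose that $m\le Ln$, and let $J:=2L^2\lceil\log_2L\rceil$.
One can list at most $(2n+1)^J$ vectors $t\in[0,1]^A$, in time $\poly(|\cI|,L)$ each, so that for every set $T$ of $n$ houses, some listed vector satisfies $|t_a-s_a(T)|\le\eta$ for all $a\in A$.
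\end{lemma}

\begin{lemma}[Rounding]
\label{lem:round}
Given a rational fractional assignment $x$ and a set $F\subseteq A\times H$, one can compute in polynomial time an assignment $\phi$ such that $(a,\phi(a))\in F$ for at least $\lfloor x(F)\rfloor$ agents $a$, and
\[
s_a(\phi)\le s_a(x)+\frac\eta2+\frac{4\ln n}{\eta n}\qquad\text{for all }a\in A.
\]
\end{lemma}

We first derive the theorem from these lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:scheme}]
Let $L:=\lceil3/\eps\rceil$, so that $3\eta\le\eps$.
If $m>Ln$, then Lemma~\ref{lem:many} gives an assignment in which all $n$ agents are $\eps$-proportional.
Assume therefore that $m\le Ln$.

Suppose first that $n<8L^2\ln n$.
The number of sets $T$ of $n$ houses is then $\binom mn\le(eL)^n\le n^{8L^2\ln(eL)}$.
For each $T$, we find a maximum matching among the pairs $(a,h)\in A\times T$ with $u_a(h)\ge s_a(T)-d$, and extend it to a bijection from $A$ to $T$.
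The best of these assignments maximizes $\val_d$ exactly.

Suppose now that $n\ge8L^2\ln n$, so that the total error in Lemma~\ref{lem:round} is at most $\eta$.
For each vector $t$ listed by Lemma~\ref{lem:few}, we do the following.
\begin{itemize}
\item Let $F:=\{(a,h)\mid u_a(h)\ge t_a-d-\eta\}$.
\item By linear programming, maximize $x(F)$ over the fractional assignments $x$ that satisfy $s_a(x)\le t_a+\eta$ for all $a\in A$.
If there is no such $x$, skip $t$.
\item Round the optimal solution using Lemma~\ref{lem:round}.
\end{itemize}
Among the assignments obtained, we output one that maximizes $\val_{d+\eps}$.
The running time is $n^{O(L^2\log L)}\cdot\poly(|\cI|)$.

To prove the guarantee, fix an assignment $\psi$, and consider a listed vector $t$ with $|t_a-s_a(\psi)|\le\eta$ for all $a$.
Then $\psi$ is feasible for the linear program, and $(a,\psi(a))\in F$ whenever $a$ is $d$-proportional in $\psi$.
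Hence the optimum is at least the integer $\val_d(\psi)$.
The rounded assignment $\phi$ thus has $(a,\phi(a))\in F$ for at least $\val_d(\psi)$ agents.
Since $s_a(\phi)\le t_a+2\eta$, each of these agents satisfies
\[
u_a(\phi(a))\ge t_a-d-\eta\ge s_a(\phi)-d-3\eta\ge s_a(\phi)-d-\eps.\qedhere
\]
\end{proof}

For the first lemma, we apply the house-removal procedure of \citet{GanSuVo19} to rounded utilities and bound the number of houses that it removes.
A related fact for binary utilities, namely that one may assume $m\le2(n-1)$ when minimizing envy, appears in the work of \citet{MadathilMiSe24}.

\begin{proof}[Proof of Lemma~\ref{lem:many}]
Define the \emph{level} of house $h$ for agent $a$ as $\max\{1,\lceil Lu_a(h)\rceil\}\in[L]$.
We maintain a set $H'$ of houses, initially $H$.
Let $\lambda_a$ be the highest level for $a$ of a house in $H'$, with $\lambda_a=0$ if $H'$ is empty.

While $H'$ is nonempty, join each agent $a$ to the houses in $H'$ that have level $\lambda_a$ for her.
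If this graph has a matching that covers $A$, we output it.
It is $\eta$-envy-free, because utilities within one level differ by at most $\eta$.
Otherwise, by Hall's theorem, there is a set $S$ of agents with at most $|S|-1$ neighbors, and such a set can be found from a maximum matching.
We remove these neighbors, of which there is at least one, from $H'$ and repeat.

A removal decreases $\lambda_a$ for every $a\in S$, so the sizes of the sets $S$ over all rounds sum to at most $Ln$.
Since $|S|-1\le(1-1/n)|S|$, at most $L(n-1)<m$ houses are ever removed.
Thus $H'$ never becomes empty, and a matching is output within $m$ rounds.
\end{proof}

The second lemma uses the standard multiplicative weights argument for approximating a dense distribution \citep[see, e.g.,][]{TrevisanTuVa09,HardtRo10}.
As the target set $T$ is unknown, we enumerate all possible sequences of updates.

\begin{proof}[Proof of Lemma~\ref{lem:few}]
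For positive weights $w$ on $H$, let $\E_w$ denote the $w$-weighted average over $H$.
For every sequence $g_1,\dots,g_j$ of $0\le j\le J$ functions from $\{u_a,1-u_a\mid a\in A\}$, we form the weights $w(h):=\prod_{i=1}^j(1+\eta g_i(h))$ and list the vector $(\E_w[u_a])_{a\in A}$.

Fix a set $T$ of $n$ houses, and let $\E_T$ denote the uniform average over $T$.
Consider the potential
\[
\Phi(w):=\ln\sum_{h\in H}w(h)-\E_T[\ln w].
\]
It equals $\ln m$ for the empty sequence, and it is always at least $\ln n$ by the AM--GM inequality on $T$.
Start with the empty sequence.
As long as $|\E_w[u_a]-s_a(T)|>\eta$ for some $a$, choose $g\in\{u_a,1-u_a\}$ with $\E_T[g]>\E_w[g]+\eta$, and append $g$.
Since $y-y^2/2\le\ln(1+y)\le y$ for $y\ge0$, the potential changes by
\[
\ln(1+\eta\E_w[g])-\E_T[\ln(1+\eta g)]\le\eta\E_w[g]-\eta\E_T[g]+\frac{\eta^2}2<-\frac{\eta^2}2.
\]
The process therefore stops after at most $2\ln(m/n)/\eta^2\le J$ steps, at a listed vector with the required property.
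\end{proof}

The third lemma is proved by pipage rounding \citep{AgeevSv04}, guided by a concave pessimistic estimator as in the work of \citet{HarveyOl14}.

\begin{proof}[Proof of Lemma~\ref{lem:round}]
For a fractional assignment $z$, define
\[
P_a(z):=\prod_{h\in H}\bigl(1+\eta u_a(h)z_h\bigr)
\qquad\text{and}\qquad
\Psi(z):=\frac1{n+1}\sum_{a\in A}\frac{P_a(z)}{P_a(x)}-z(F).
\]
Starting from $z=x$, we make $z$ integral without increasing $\Psi$.

Suppose that $z$ is not integral, and consider the bipartite graph formed by the pairs with $0<z_{a,h}<1$.
No agent has degree $1$ in this graph.
Hence it contains either a cycle, or a path between two houses $h,h'$ of degree $1$.
Alternately add and subtract a real number $\theta$ along this cycle or path.
For a cycle, no load changes.
For a path, only the loads of $h$ and $h'$ change, by $\theta$ and $-\theta$, and each of these two loads equals the entry on the corresponding end edge.
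In both cases, $z$ remains a fractional assignment as long as its entries stay in $[0,1]$, which holds on a closed interval of values $\theta$ around $0$.

On this interval, $z(F)$ is affine in $\theta$.
Each $P_a$ is either constant or a positive multiple of
\[
\bigl(1+\eta u_a(h)(z_h+\theta)\bigr)\bigl(1+\eta u_a(h')(z_{h'}-\theta)\bigr),
\]
which is concave in $\theta$.
So $\Psi$ is concave, and we can move to an endpoint of the interval without increasing it.
This makes at least one more entry integral.
There are at most $nm$ such steps, and any common denominator of the entries of $x$ remains a common denominator throughout, so the procedure runs in polynomial time.

The final assignment $z$ satisfies $\Psi(z)\le\Psi(x)<1-x(F)$.
It follows that $z(F)>x(F)-1$, and hence $z(F)\ge\lfloor x(F)\rfloor$.
Since $z(F)\le n$, it also follows that $P_a(z)\le(n+1)^2P_a(x)\le n^4P_a(x)$ for every $a$.
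Taking logarithms, we get
\[
\eta n\,s_a(z)-\frac{\eta^2n}2\le\ln P_a(z)\le4\ln n+\eta n\,s_a(x),
\]
and dividing by $\eta n$ completes the proof.
\end{proof}

We now show that the exponent in Theorem~\ref{thm:scheme} has the right order of growth.
Recall that ETH asserts that for some $c>0$, 3-SAT on $N$ variables cannot be solved in time $O(2^{cN})$.

\begin{theorem}
\label{thm:eth}
Consider the problem of finding an $\eps$-proportional assignment, given $\eps$ and an instance with utilities in $[0,1]$ that admits a proportional assignment.
Let $f$ be any computable function.
Assuming ETH, this problem cannot be solved in time $f(\eps)\cdot|\cI|^{o(\eps^{-2}\log(1/\eps))}$.
Assuming $\mathrm{W}[1]\ne\mathrm{FPT}$, it cannot be solved in time $f(\eps)\cdot\poly(|\cI|)$.
\end{theorem}

We reduce from {\normalfont\scshape Dominating Set}.
For a vertex $j$ of a graph $G$ with vertex set $[N]$, let $\Gamma_j$ consist of $j$ and its neighbors.
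A set of vertices is \emph{dominating} if it intersects every $\Gamma_j$.
\citet{KarthikLaMa19} proved the following for every constant $C\ge1$ and computable function $g$.
Assuming ETH, no algorithm running in time $g(k)\cdot N^{o(k)}$ can, given $G$ and $k$, find a dominating set of size at most $Ck$ whenever one of size at most $k$ exists.
Assuming $\mathrm{W}[1]\ne\mathrm{FPT}$, the same holds for time $g(k)\cdot\poly(N)$.

\begin{lemma}[Reduction]
\label{lem:domset}
There is a reduction that takes a positive integer $k$ and a graph $G$ on $N>384k$ vertices, runs in time $(2^kN)^{O(1)}$, and produces a house allocation instance and a number $\eps$ with the following properties:
\begin{enumerate}
\item If $G$ has a dominating set of size at most $k$, then a proportional assignment exists.
\item From any $\eps$-proportional assignment, a dominating set of size at most $384k$ can be computed in time polynomial in the size of the instance.
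\item The number $\eps$ depends only on $k$, and $\eps^{-2}\log(1/\eps)=\Theta(k)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:eth}]
Let $G$ be a graph with a dominating set of size at most $k$.
If $N\le384k$, we output all vertices.
Otherwise, we apply the reduction, run the supposed algorithm, and extract a dominating set of size at most $384k$ from its output.
Since $|\cI|=(2^kN)^{O(1)}$, the third property shows that the two running times in the theorem become $g(k)\cdot N^{o(k)}$ and $g(k)\cdot\poly(N)$, respectively, for a computable $g$.
This contradicts the result of Karthik et al.
\end{proof}

In the reduction, most houses are labeled by vectors in $\{-1,1\}^N$, and a vertex counts as chosen if its coordinate has a noticeably positive average over the assigned vectors.
We arrange that any $k$ vertices can be chosen together, but never more than $384k$.
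To obtain the factor $\log(1/\eps)$, we need the assigned vectors to form only an $\eps^{\Theta(1)}$ fraction of all vectors.
The main difficulty is that, as Lemma~\ref{lem:many} suggests, so many spare houses tend to create unintended fair assignments.
Claim~\ref{claim:structure} below rules these out.

\begin{proof}[Proof of Lemma~\ref{lem:domset}]
Let $r$ be the least positive integer with $r(2^{2r-1}+1)\ge k$, and set
\[
b:=2^{2r-1}+1,\qquad K:=48rb,\qquad\gamma:=2^{-r},\qquad\eps:=2^{-r-12},\qquad D:=\sum_{j\in[N]}|\Gamma_j|.
\]
By the minimality of $r$, we have $k\le rb\le8k$, and so $K\le384k<N$.
Moreover, $\eps^{-2}\log_2(1/\eps)=2^{24}\cdot4^r(r+12)=\Theta(rb)$, which gives the third property.

Using a sample space of bias $2^{-K-1}$ \citep{NaorNa93}, we construct in time $\poly(N,2^K)$ a multiset $\Omega$ of vectors in $\{-1,1\}^N$ with the following property: for every $I\subseteq[N]$ with $|I|\le K$ and every pattern $z\in\{-1,1\}^I$,
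\begin{equation}
\label{eq:uniform}
2^{-|I|-1}\le\Pr_{v\in\Omega}\bigl[v_i=z_i\text{ for all }i\in I\bigr]\le2^{-|I|+1}.
\end{equation}
After replacing each vector by $2^{r+1+rb}D/\eps$ copies of itself, we may assume that
\[
W:=|\Omega|/2^{r+1}
\]
is an integer multiple of $2^{rb}$ and that $D\le\eps W$.
We treat the copies as distinct elements of $\Omega$.
For $T\subseteq\Omega$ with $|T|=W$, let $\beta_i(T):=\frac1W\sum_{v\in T}v_i$.
The second part of the next claim is a form of the level-1 inequality, also known as Chang's lemma \citep{Chang02,ODonnell14}.

\begin{claim}
\label{claim:vectors}
{\normalfont(i)} For every $I\subseteq[N]$ with $|I|\le k$, there is a set $T\subseteq\Omega$ of size $W$ such that $\beta_i(T)\ge\gamma$ for all $i\in I$.
{\normalfont(ii)} For every $T\subseteq\Omega$ of size $W$, fewer than $K$ indices $i$ satisfy $\beta_i(T)\ge\gamma/2$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{claim:vectors}]
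For (i), enlarge $I$ to size $rb$ and split it into $r$ blocks of size $b$.
Let $Z$ be the set of patterns on $I$ in which every block has a positive sum.
As $b$ is odd, $|Z|=2^{rb-r}$.
By \eqref{eq:uniform}, each pattern occurs in $\Omega$ at least $2^{-rb-1}|\Omega|=W/|Z|$ times.
Form $T$ by taking exactly $W/|Z|$ vectors for each pattern in $Z$.
For $i\in I$, the value $\beta_i(T)$ is the mean of one of $b$ uniform signs conditioned on their sum being positive.
This equals the probability that the other $b-1$ signs sum to zero.
With $p:=(b-1)/2=4^{r-1}$, we get $\beta_i(T)=\binom{2p}{p}4^{-p}\ge1/(2\sqrt p)=\gamma$.

For (ii), suppose that $I$ is a set of $K$ such indices, and let $S(v):=\sum_{i\in I}v_i$.
By Jensen's inequality and \eqref{eq:uniform},
\[
e^{K\gamma^2/4}\le\E_{v\in T}\bigl[e^{\gamma S(v)/2}\bigr]\le2^{r+1}\,\E_{v\in\Omega}\bigl[e^{\gamma S(v)/2}\bigr]\le2^{r+2}\cosh(\gamma/2)^K\le2^{r+2}e^{K\gamma^2/8}.
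\]
Hence $K\gamma^2/8\le(r+2)\ln2$.
However, $K\gamma^2/8=6rb/4^r>3r\ge r+2$, a contradiction.
\end{proof}

We now build the instance.
There are three kinds of houses:
\begin{itemize}
\item $3W$ \emph{reserved houses};
\item a \emph{vector house} $h_v$ for each $v\in\Omega$;
\item for each vertex $j$, a group of $|\Gamma_j|$ \emph{test houses}, of which one is \emph{low} and the others are \emph{high}.
\end{itemize}
We give the vector houses the distinct \emph{qualities} $q(h)=\ell/(4|\Omega|)$, for $\ell\in[|\Omega|]$, in an arbitrary order.
All other houses have quality $q(h)=0$.
There are $n:=4W+D\le5W$ agents, also of three kinds.
\begin{itemize}
\item Each of $3W$ \emph{blockers} has utility $1$ for a reserved house and $q(h)$ for any other house $h$.
\item Each of $W$ \emph{selectors} has utility $1/4+q(h)$ for a vector house $h$ and $0$ for any other house.
\item For each vertex $j$ and each $i\in\Gamma_j$, there is a \emph{tester} $a_{j,i}$.
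Her utility is $1$ for the reserved houses and the high houses of $j$, $(1-v_i)/4$ for the vector house $h_v$,
\[
\tau:=\frac{3W+D+(1-\gamma)W/4}{n}
\]
for the low house of $j$, and $0$ for the remaining houses.
\end{itemize}
All utilities lie in $[0,1]$, there are $3W+|\Omega|+D\ge n$ houses, and the construction takes time $(2^kN)^{O(1)}$.

\medskip
\noindent\emph{First property.}
Let $I$ be a dominating set of size at most $k$, and take $T$ from Claim~\ref{claim:vectors}(i).
Give the reserved houses to the blockers, and the houses $h_v$ with $v\in T$ to the selectors.
For each vertex $j$, give its low house to a tester $a_{j,i}$ with $i\in I$, and its high houses to its other testers.

Agents with utility $1$ are proportional.
A selector has utility at least $1/4$ and share at most $W/(2n)\le1/8$.
A tester $a_{j,i}$ with a low house has utility $\tau$, and her total utility for the assigned houses is at most $3W+D+(1-\beta_i(T))W/4\le n\tau$.
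Thus the assignment is proportional.

\medskip
\noindent\emph{Second property.}
Let $\phi$ be an $\eps$-proportional assignment.

\begin{claim}
\label{claim:structure}
In $\phi$, every selector receives a vector house and every blocker receives a reserved house.
\end{claim}

\begin{proof}[Proof of Claim~\ref{claim:structure}]
At least $n-3W-D=W$ vector houses are assigned.
A selector's share is therefore at least $W/(4n)\ge1/20>\eps$, so she must receive a vector house.

Let $X$ be the set of blockers who do not receive a reserved house, and suppose that $X\ne\emptyset$.
We will show that the assigned qualities are then too concentrated to include $W$ distinct values.
Let $\mu n$ be the number of assigned reserved houses, let $Q\in[0,1/4]$ be the average quality of the $n$ assigned houses, and let $\Delta_a:=q(\phi(a))-Q$.
Note that $\sum_{a\in A}\Delta_a=0$.
We bound $\Delta_a$ from below in three cases.
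\begin{itemize}
\item A blocker's share is $\mu+Q$, so every $a\in X$ has $\Delta_a\ge\mu-\eps$.
Since $X\ne\emptyset$, this implies $\mu\le1/4+\eps$.
As $3W\ge(3/4-\eps)n$, we obtain $|X|\ge3W-\mu n\ge(1/2-2\eps)n\ge7n/16$.
\item At least $(1-\mu-\eps)n$ vector houses are assigned, so a selector's share is at least $Q+(1-\mu-\eps)/4$.
Each of the at most $n/4$ selectors therefore has $\Delta_a\ge-\mu/4-2\eps$.
\item The remaining agents are the testers and the blockers with reserved houses.
There are at most $(\mu+\eps)n$ of them, and each has $\Delta_a\ge-1/4$.
\end{itemize}
The last two cases give
\begin{equation}
\label{eq:negative}
\sum_{a\notin X}\max\{-\Delta_a,0\}\le\frac n4\Bigl(\frac\mu4+2\eps\Bigr)+\frac{(\mu+\eps)n}4=\Bigl(\frac{5\mu}{16}+\frac{3\eps}4\Bigr)n.
\end{equation}
The left-hand side is at least $\sum_{a\in X}\Delta_a$, which by the first case is at least $(7\mu/16-\eps)n$.
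It follows that $\mu\le14\eps$.
Substituting this into \eqref{eq:negative}, and using $\Delta_a\ge-\eps$ for $a\in X$, we get
\begin{equation}
\label{eq:concentrated}
\sum_{a\in A}|\Delta_a|=2\sum_{a\in A}\max\{-\Delta_a,0\}\le2\Bigl(1+\frac{70}{16}+\frac34\Bigr)\eps n\le14\eps n\le70\eps W.
\end{equation}

On the other hand, order the selectors by the qualities of their houses, and pair the $\ell$th with the $(\ell+W/2)$th for each $\ell\in[W/2]$.
The two qualities in a pair differ by at least $(W/2)/(4|\Omega|)$.
By the triangle inequality,
\[
\sum_{a\in A}|\Delta_a|\ge\frac W2\cdot\frac{W}{8|\Omega|}=\frac W{2^{r+5}}=128\eps W,
\]
which contradicts \eqref{eq:concentrated}.
\end{proof}

By Claim~\ref{claim:structure}, all reserved houses are taken by blockers.
Every tester thus has share at least $3W/n\ge3/5>1/2+\eps$.
Since she values vector houses at most $1/2$, she must receive a test house of her own vertex.
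Consequently, the assigned vector houses correspond to a set $T\subseteq\Omega$ of size exactly $W$.
Moreover, each vertex $j$ has as many testers as test houses, so some tester $a_{j,i}$ receives the low house of $j$.
This tester is $\eps$-proportional, and hence
\[
3W+\frac{(1-\beta_i(T))W}4\le n(\tau+\eps)\le3W+\frac{(1-\gamma)W}4+6\eps W.
\]
This gives $\beta_i(T)\ge\gamma-24\eps\ge\gamma/2$.
The set $\{i\mid\beta_i(T)\ge\gamma/2\}$ therefore intersects every $\Gamma_j$, and by Claim~\ref{claim:vectors}(ii), it has fewer than $K\le384k$ elements.
\end{proof}

Note that these instances have $m=\Theta(n/\eps)$ houses.
The lower bound thus holds within a constant factor of the number of houses at which, by Lemma~\ref{lem:many}, an $\eps$-proportional assignment always exists and is easy to find.

\section{Multiplicative Proportionality}
\label{sec:multiplicative}

An additive guarantee says little to an agent whose share is very small.
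One might therefore ask that every agent receive a given fraction of her share.
We show that no inverse polynomial fraction can be guaranteed efficiently unless P $=$ NP.

\begin{theorem}
\label{thm:mult}
For every constant $c>0$, it is NP-hard to distinguish instances that admit a proportional assignment from instances in which every assignment $\phi$ has an agent $a$ with $u_a(\phi(a))<n^{-c}\cdot s_a(\phi)$.
\end{theorem}

Here we reduce from {\normalfont\scshape Label Cover}.
An instance of this problem consists of a bipartite graph $(V,E)$ with $E\ne\emptyset$, an alphabet $\Sigma$, and, for each edge $e$, a nonempty set $C_e$ of allowed labelings $\pi\colon e\to\Sigma$ of its two endpoints.
The \emph{value} of the instance is the largest fraction of edges that are labeled in an allowed way by a single map $V\to\Sigma$.
By the PCP theorem \citep{AroraLuMo98} and parallel repetition \citep{Raz98}, for every positive integer $K$ there is a fixed alphabet $\Sigma$, with $|\Sigma|\ge K$, for which it is NP-hard to distinguish value $1$ from value less than $1/K^2$.

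Since the reduction will be used again in Section~\ref{sec:envy}, we state it without fixing the utilities.
Instead, each agent \emph{lists} some of the houses and gives each listed house a \emph{grade} in $\{0,1,\dots,R\}$.
Call an agent \emph{deprived} in an assignment if her own house is unlisted or has grade $0$ for her, while some assigned house has grade $R$ for her.

\begin{lemma}[Reduction]
\label{lem:labelcover}
Fix a positive integer $R$, let $K:=(R+1)^R$, and let $\Sigma$ be as above.
There is a polynomial-time reduction that takes a {\normalfont\scshape Label Cover} instance over $\Sigma$ and produces $n$ agents, at least $n$ houses, graded lists, and an integer $B\ge2$ with the following properties:
\begin{enumerate}
\item If the value is $1$, then there is an assignment in which every agent receives a listed house, and grades no assigned house more than $1$ above her own.
In this assignment, every agent who lists more than $B$ houses receives a house of grade $R$.
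\item If the value is less than $1/K^2$, then every assignment has a deprived agent.
\item $B^2\le n\le B^3$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:mult}]
Apply Lemma~\ref{lem:labelcover} with an integer $R>3(c+1)$.
Let a house of grade $g$ have utility $B^{g-R}$, and let an unlisted house have utility $0$.

If the value is $1$, take the assignment from the first property.
An agent with a house of grade $R$ is clearly proportional.
Any other agent has positive utility for at most $B$ assigned houses, and values each of them at most $B$ times as much as her own.
Since $B^2\le n$, she is proportional too.

If the value is less than $1/K^2$, every assignment has a deprived agent.
Her share is at least $1/n$, while her utility is at most $B^{-R}\le n^{-R/3}<n^{-c-1}$.
\end{proof}

The reduction uses a grid gadget in which the top-grade demand of any one agent can be met, but the demands of all agents together cannot be met even approximately.
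It also uses a large set of agents who are forced to occupy a large set of houses, a device that we take from \citet{KamiyamaMaSu21} and that also underlies the blockers in Section~\ref{sec:additive}.

\begin{proof}[Proof of Lemma~\ref{lem:labelcover}]
For each edge $e$, create an \emph{edge agent} $a_e$ and \emph{edge houses} $h_{e,\pi}$ for all $\pi\in C_e$.
Let $M$ be the total number of edge houses.

For each vertex $v$ and each set $S\subseteq\Sigma$ of $K$ labels, create $M+1$ disjoint copies of the following \emph{grid}.
Its agents are the points $z\in[R+1]^R$, and we fix a bijection $z\mapsto\sigma_z$ from these points to $S$.
A \emph{line in direction $i\in[R]$} is a set of $R+1$ points that agree in all coordinates other than the $i$th.
The grid has one house for each line and one private house for each agent.
Agent $z$ lists
\begin{itemize}
\item every edge house $h_{e,\pi}$ with $v\in e$ and $\pi(v)=\sigma_z$, with grade $R$;
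\item the line through $z$ in direction $i$, with grade $R+1-i$, for each $i\in[R]$;
\item her private house, with grade $0$.
\end{itemize}

Let $B\ge2$ be the number of houses created so far.
The number of agents so far is at most $B$.
Add $B^2$ \emph{blockers} and $B^2$ \emph{reserved houses}.
A blocker lists only the reserved houses, with grade $R$.
The edge agent $a_e$ lists the reserved houses and the houses $h_{e,\pi}$ with $\pi\in C_e$, all with grade $R$.
We have $B^2\le n\le m=B^2+B\le B^3$, which gives the third property.
As $R$ and $\Sigma$ are fixed, the construction takes polynomial time.
We verify the other two properties in turn.

\begin{enumerate}
\item Let $\lambda\colon V\to\Sigma$ satisfy all edges.
Give the reserved houses to the blockers, and give $h_{e,\lambda|_e}$ to $a_e$.
These agents receive grade $R$, and all other agents list at most $B$ houses.

Consider a grid for $(v,S)$.
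Let $o$ be the point with $\sigma_o=\lambda(v)$ if there is one, and an arbitrary point otherwise.
For each point $z$, let $j(z)$ be the last coordinate in which $z$ differs from $o$, with $j(o):=0$.
If $j(z)<R$, give $z$ the line through $z$ in direction $j(z)+1$.
If $j(z)=R$, give her the private house.
In either case, she receives grade $R-j(z)$.
No line is given to two agents, because the recipient of a line in direction $i$ must be the unique point on it whose $i$th coordinate is $o_i$.

The only agent of this grid who can list an assigned edge house is $o$, and she receives grade $R$.
Suppose now that the line through $z$ in direction $i$ is assigned, say to $z'$.
Then $z'$ agrees with both $o$ and $z$ in all coordinates after the $i$th, so $j(z)\le i$.
The grade $R+1-i$ of this line thus exceeds $R-j(z)$ by at most $1$, as required.

\item Suppose that some assignment has no deprived agent.
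Since $n>B$, some reserved house is assigned.
Hence every blocker receives a reserved house, which uses up all of them.
It follows that each $a_e$ receives a house $h_{e,\pi_e}$ with $\pi_e\in C_e$.
For $v\in V$, let $\Lambda_v:=\{\pi_e(v)\mid e\ni v\}$.

We claim that $|\Lambda_v|<K$.
Otherwise, choose $S\subseteq\Lambda_v$ of size $K$.
In at least one of the $M+1$ grids for $(v,S)$, no agent receives an edge house.
Each agent of that grid gives grade $R$ to some assigned edge house, so she must receive a line of the grid.
This is impossible, as there are only $R(R+1)^{R-1}<K$ lines.

Now label each non-isolated vertex $v$ independently and uniformly from $\Lambda_v$.
Each edge $e$ is labeled by $\pi_e$ with probability at least $1/K^2$, so the value is at least $1/K^2$.\qedhere
\end{enumerate}
\end{proof}

\section{Envy-Freeness}
\label{sec:envy}

The algorithm of \citet{GanSuVo19} recognizes the instances whose minimum envy is $0$.
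It is therefore tempting to expect that Corollary~\ref{cor:deficit} has an analogue for envy.
The preceding reduction shows that, unless P $=$ NP, no constant additive error below $1$ is achievable in polynomial time.

\begin{theorem}
\label{thm:envy}
For utilities in $[0,1]$ and every constant $\delta\in(0,1)$, it is NP-hard to distinguish instances that admit a $\delta$-envy-free assignment from instances in which every assignment has envy $1$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:labelcover} with $R:=\lceil1/\delta\rceil$.
Let a house of grade $g$ have utility $g/R$, and let an unlisted house have utility $0$.
The assignment in the first property has envy at most $1/R\le\delta$.
A deprived agent has utility $0$ for her own house and $1$ for another assigned house, so in the case of the second property, every assignment has envy $1$.
\end{proof}

\section{Concluding Remarks}

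We have shown that for utilities in $[0,1]$, proportional house allocation admits an additive approximation scheme whose exponent is optimal up to a constant factor under ETH.
Unless P $=$ NP, the scheme extends neither to multiplicative errors nor to envy-freeness.
The following questions are left open.
\begin{itemize}
\item How large can the minimum deficit be for given $n$ and $m$?
Lemma~\ref{lem:many} gives an upper bound of roughly $n/m$ when $m$ is much larger than $n$, while identical, equally spaced utilities give a lower bound of $(n-1)/(2(m-1))$.
\item If a proportional assignment exists, what fraction of every agent's share can be guaranteed in polynomial time?
Theorem~\ref{thm:mult} does not exclude an inverse quasipolynomial fraction.
\item How hard is it to decide whether an exactly proportional assignment exists when the utilities take only three values?
\end{itemize}

\end{document}
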